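# The Price of Continuous Time for Reinforcement Learning with Deterministic Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) algorithms deteriorate when the time step of a continuous-time system is refined. Guarantees that survive this limit usually assume that a critic or a model can be represented accurately. It has been unclear how much of the deterioration belongs to the learning problem itself.

We determine this for diffusions with unknown coefficients and controlled drift. Suppose that the drift and the reward are arbitrary $s$-times differentiable functions of a $d$-dimensional action. In the worst case over the time step and the state dimension, finding an $\varepsilon$-optimal member of a class $\Pi$ of Lipschitz deterministic policies takes
$$\varepsilon^{-2-(d+2)/s\pm o(1)}\log|\Pi|$$
episodes. For a fixed time step the exponent is $2+d/s$, so continuous time costs exactly two additional action dimensions. The upper bound needs no critic, model class, concavity or realizability. The lower bound holds for adaptive learners that observe the whole state path. We also find the exponent for Hölder policies, and show that under controlled volatility a learner may need a number of episodes proportional to $|\Pi|$.

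## 1 Introduction

Many control problems in robotics and finance evolve in continuous time, and a learning agent meets them through a time step $h$ that may be very small. The agent usually seeks a deterministic feedback policy in a prescribed class, such as a family of neural networks. This paper studies how many episodes that requires.

**Effects of the time step.** Standard algorithms are known to deteriorate as $h\to0$ [18, 19, 21]. Formulations with stochastic policies [10, 23] respond by working in continuous time from the start. Cheng, Guo and Zhang [2], whose paper is our starting point, argue that deterministic policies should be learned directly. They derive a deterministic policy gradient and characterize its critic by a martingale condition. They also show that the variance of a one-step temporal-difference update grows like $1/h$, while that of a multi-step update stays bounded. These variance bounds concern particular estimators, and do not say whether the problem itself becomes harder.

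**Critics, models and their assumptions.** Existing finite-sample guarantees rest on more than a policy class. Some use a class of models [1, 25], and others approximate value and advantage functions [17]; see also [24]. The method of [16] takes the volatility and the terminal reward as known. Convergence theorems for policy gradients impose concavity or related structure [20, 26], or carry the errors of a critic and a regression step [9].

**Learning from a policy class alone.** Competing with the best member of $\Pi$ without such structure is called agnostic RL. In discrete time, importance sampling solves it at a cost exponential in the number of steps [13]. Exponential cost is unavoidable in general, even under good coverage [11, 15]. Continuous time looks worse still: there are $1/h$ steps, and a deterministic policy has no density with which to form importance weights.

This leads to the following question.

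> *How many episodes are needed to learn the best deterministic policy in a given class, uniformly in the time step, when neither a model nor a critic is available?*

**Our work.** We answer this question up to a factor $\varepsilon^{-o(1)}$.

- **The minimax exponent.** For $\alpha$-Hölder policies and controlled drift, the exponent is $\max\{2/\alpha,\ 2+(d+2/\alpha)/s\}$ (Theorem 3.1). It is reached as soon as $h$ is below any fixed power of $\varepsilon$, and further refinement does not increase it. For fixed $h$ the exponent is $2+d/s$. We know of no published polynomial bound in this generality.
- **An algorithm that attains it.** One open-loop exploration law, combined with explicit signed weights, evaluates all policies at once (Theorems 3.2 and 4.1). It uses only the total return and the actions that each policy would have proposed along the observed path.
- **A barrier at controlled volatility.** If the action enters the volatility, a learner may need about $|\Pi|$ episodes. This holds with known, uniformly elliptic dynamics in dimension polynomial in $\log|\Pi|$ (Theorem 3.4).

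Several ingredients come from elsewhere. Kernel weights for continuous actions appear in [12, 14], and Taylor expansions of values in the policy appear in [22]. Truncating a many-variable expansion by Cauchy estimates follows [3], and our accounting of size against variance resembles multi-index Monte Carlo [8]. The causal dyadic decomposition is related to the binary mechanism of [6]. Interpolation in a randomization probability is used in [4], and exploration across many time scales has been found effective in practice [5, 7]. Hiding information behind observations that never recur is a standard device in lower bounds [11, 15].

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm. The action space is $\mathcal A=[0,1]^d$, with uniform law $\mathsf U$. The norm $\|f\|_{C^s}$ is the largest supremum norm among the partial derivatives of $f$ of orders $0,\dots,s$. For a complex measure $\nu$ on $\mathcal A$, let
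$$\|\nu\|_*=\sup\Big\{\Big|\int f\,d\nu\Big|:\ f\in C^s(\mathcal A;\mathbb C),\ \|f\|_{C^s}\le1\Big\}.$$
Integrable functions are identified with measures. For a finitely supported multi-index $\mathbf m=(m_\lambda)$, we write $|\mathbf m|=\sum m_\lambda$, $\mathbf m!=\prod m_\lambda!$ and $z^{\mathbf m}=\prod z_\lambda^{m_\lambda}$. Constants $c,C$ may change between lines. They never depend on $\varepsilon$, $h$, $\Pi$ or the state dimension.

## 2 Problem Formulation of Continuous RL

We rescale the horizon to $1$ and absorb any discounting into the rewards. The state $X_t\in\mathbb R^n$ has an arbitrary initial law and follows
$$dX_t=\big[b_0(t,X_t)+\sigma(t,X_t)\,\theta(t,X_t,a_t)\big]dt+\sigma(t,X_t)\,dW_t, \tag{2.1}$$
where $W$ is an $n$-dimensional Brownian motion. The return of an episode is
$$R=\int_0^1r(t,X_t,a_t)\,dt+g(X_1).$$
Fix an integer $s\ge1$ and numbers $\alpha\in(0,1]$ and $K\ge1$.

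**Assumption 1.** All coefficients are Borel. The functions $b_0,\sigma$ are Lipschitz in $x$ uniformly in $t$, with an arbitrary constant. Moreover $|b_0|,|\sigma|,|g|\le K$, and for all $(t,x)$,
$$\|\theta(t,x,\cdot)\|_{C^s}\le K,\qquad \|r(t,x,\cdot)\|_{C^s}\le K.$$

Equation (2.1) then has a unique weak solution, given by Girsanov's theorem. No regularity of $\theta,r,g$ in $(t,x)$ is required. The noise may be degenerate, provided that it acts in the controlled directions. The elliptic models of [2, Assumption 3] with uncontrolled volatility are covered, with actions restricted to $\mathcal A$, by taking $b_0=0$, $\theta=\sigma^{-1}b$ and $s=1$.

**Assumption 2.** Every policy $\mu:[0,1]\times\mathbb R^n\to\mathcal A$ under consideration satisfies
$$|\mu(t,x)-\mu(t',x')|\le K\big(|t-t'|^{1/2}+|x-x'|\big)^\alpha .$$

Lipschitz neural networks correspond to $\alpha=1$.

Let $h=1/H$ for an integer $H\ge1$, and let $t_k=kh$. Actions are chosen at the times $t_k$, $0\le k<H$, and held on $[t_k,t_{k+1})$. Let $J_h(\mu)$ be the expected return of the actions $\mu(t_k,X_{t_k})$. Let $J(\mu)$ be the expected return of the continuous feedback $\mu(t,X_t)$.

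A learner knows $(d,s,\alpha,K,h)$ and a policy class $\Pi$, but not the coefficients or the initial law. It runs $N$ episodes and observes the state paths and rewards. Its actions may be random and may depend on everything seen so far. It finally outputs some $\hat\mu\in\Pi$.

We define $N^*(\varepsilon,S,h)$ as the least $N$ with the following property. For every $n$ and every $\Pi$ with $\log|\Pi|\le S$, some learner achieves
$$J_h(\hat\mu)\ge\max_{\mu\in\Pi}J_h(\mu)-\varepsilon$$
with probability at least $2/3$ in every model satisfying Assumption 1.

## 3 Main Theoretical Results

### 3.1 Minimax Sample Complexity

Set
$$\bar d=d+\frac2\alpha,\qquad p=\max\Big\{\frac2\alpha,\ 2+\frac{\bar d}s\Big\},\qquad p_0=2+\frac ds,\qquad L=\log\frac1\varepsilon .$$

**Theorem 3.1.** *For all $\delta,\kappa>0$ there are $c,C,\varepsilon_0>0$, depending only on $(d,s,\alpha,K,\delta,\kappa)$, such that the following hold for $\varepsilon\le\varepsilon_0$ and $S\ge CL$.*

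1. *For every $h$, we have $N^*(\varepsilon,S,h)\le CS\varepsilon^{-p-\delta}$.*
2. *If $h\le\varepsilon^\kappa$, then $N^*(\varepsilon,S,h)\ge cS\varepsilon^{-p}/L$.*
3. *If $h\ge(\log L)/L$, then $cS\varepsilon^{-p_0}/L\le N^*(\varepsilon,S,h)\le CS\varepsilon^{-p_0-\delta}$.*

**Remark 1 (Meaning of the exponent).** Accuracy $\varepsilon$ requires resolving actions at the scale $\rho=\varepsilon^{1/s}$. This gives the one-step bandit cost $\varepsilon^{-2}\rho^{-d}$. Along a diffusion path, a Lipschitz policy moves its action by $\rho$ in time $\rho^2$, which adds a factor $\rho^{-2}$. The theorem shows that interactions between actions taken at different times add nothing further to the exponent. Since $p\to\infty$ as $\alpha\to0$, some regularity of the policies is necessary.

### 3.2 Simultaneous Evaluation of Deterministic Policies

The upper bound follows from a stronger statement.

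**Theorem 3.2.** *For every $\delta>0$ there is $C=C(d,s,\alpha,K,\delta)$ with the following property. For every $h$ and $\varepsilon\in(0,1)$ there is a law on action sequences in $\mathcal A^H$, depending on neither the model nor $\Pi$. For every finite $\Pi$ and $\eta\in(0,1/2)$, any*
$$N\ge C\varepsilon^{-p-\delta}\log(|\Pi|/\eta)$$
*independent episodes from this law yield estimates $\hat J$ such that $\max_{\mu\in\Pi}|\hat J(\mu)-J_h(\mu)|\le\varepsilon$ with probability at least $1-\eta$.*

This gives a global guarantee for the parametric problem posed in [2].

**Corollary 3.3.** *Let $\{\mu_\phi:\phi\in\mathbb R^k,\ |\phi|\le1\}$ satisfy Assumption 2, with $\|\mu_\phi-\mu_{\phi'}\|_\infty\le\Lambda|\phi-\phi'|$ for some $\Lambda\ge2$. Then $C\varepsilon^{-p-\delta}\big(k\log(\Lambda/\varepsilon)+\log(1/\eta)\big)$ episodes suffice to find $\hat\phi$ such that, with probability at least $1-\eta$,*
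$$J(\mu_{\hat\phi})\ge\sup_\phi J(\mu_\phi)-\varepsilon-Ch^{\alpha/2}.$$

**Remark 2 (Partial observation and local exploration).** The estimator sees the state only through the values $\mu(t_k,X_{t_k})$, so the rest of the state may be hidden. The proof also allows $\theta$ and $r$ to depend on the past of the path. Given a policy $\mu_0$ and $\rho\in(0,1]$, one may therefore replace the action $a$ by $(1-\rho)\mu_0(t_k,X_{t_k})+\rho a$. This evaluates all policies $(1-\rho)\mu_0+\rho\mu$ using only local exploration around $\mu_0$, in the sense of [2].

### 3.3 The Barrier at Controlled Volatility

The framework of [2] also allows $\sigma$ to depend on the action. Theorem 3.1 cannot be extended to that case.

**Theorem 3.4.** *Let $B\ge1$ be an integer, $d=1$ and $n=6400B^6$, and let $H$ be any multiple of $2B$. There exist*

- *known dynamics $dX_t=\sigma(t,a_t)\,dW_t$, with $\sigma\sigma^\top$ affine in $a$ and $I\preceq\sigma\sigma^\top\preceq2I$,*
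- *a class $\Pi$ of $2^B$ policies that depend only on time and are $1$-Lipschitz, and*
- *a family of $1$-Lipschitz terminal rewards with values in $[0,1]$,*

*such that the following holds. A learner that finds a $1/2$-optimal member of $\Pi$ with probability at least $2/3$, for each of these rewards, needs at least $\frac23|\Pi|-1$ episodes.*

The policies do not depend on the state, so rescaling the state gives the same conclusion with $|\sigma|\le1$ and bounded rewards.

## 4 Algorithm Design and Analysis

### 4.1 Algorithm Design

We regard the value as a function of mixed actions and expand it around the uniform law. A deterministic action is split into pieces indexed by a time scale and an action scale. Only a few products of these pieces matter, and each product is measured by its own randomized experiment.

Fix a small $\varepsilon$ and put $M=L/\log L$.

**Action scales.** Fix a smooth probability density $\varphi_0$ with compact support in $(0,1)^d$. Let $(\pi_i)$ be an orthonormal basis in $L^2(\varphi_0)$ of the polynomials of degree less than $s$. For $\ell\ge0$ and $u,a\in\mathcal A$, define
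$$G_\ell(u,a)=2^{\ell d}\varphi_0(y)\sum_i\pi_i(u)\pi_i(y),\qquad y=u+2^\ell(a-u).$$
Put $G_{-1}\equiv1$ and $\Delta_\ell=G_\ell-G_{\ell-1}$.

**Time scales.** Let $\bar j\ge0$ be the least integer with $2^{\bar j}h\ge1/M$. For $0\le j\le\bar j$, group the steps $k\in\{0,\dots,H-1\}$ according to the value of $\lfloor k/2^{\bar j-j}\rfloor$. We call these groups the *cells* of level $j$. Cells of level $0$ are called *blocks*, and there are at most $M+1$ of them. Cells of level $\bar j$ are single steps. Each cell $I$ of level $j\ge1$ lies in a parent cell $I'$ of level $j-1$.

Given a policy $\mu$ and a path $X$, let $u_k=\mu(t_k,X_{t_k})$. For a block $I$, set $u_I=u_{\min I}$. For a cell $I$ of level $j\ge1$, let $u_I$ be the projection of $u_{\min I}$ onto the ball with center $u_{I'}$ and radius
$$j\,2^{-\alpha j/2}\log L. \tag{4.1}$$
By convexity, $u_I\in\mathcal A$. Define
$$\psi_{I,\ell}=\Delta_\ell(u_I,\cdot)-\Delta_\ell(u_{I'},\cdot),$$
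omitting the second term when $I$ is a block.

**Retained terms.** A *type* is a triple $\lambda=(i,j,\ell)$ consisting of a block $i$, a level $0\le j\le\bar j$ and an action scale $\ell\ge0$. Put
$$\rho_\lambda=2^{-s\ell}\min\{1,2^{\ell-\alpha j/2}\},\qquad\beta_\lambda=M^{-1/4}\rho_\lambda,\qquad\mathcal I=\{\mathbf m:\beta^{\mathbf m}\ge\varepsilon\}.$$
Let $|\mathbf m|_i$ be the sum of $m_\lambda$ over the types in block $i$.

**Coefficient extraction.** Let $\mathcal L_i(\zeta)=\sum_m\mathcal L_{i,m}\zeta^m$ be the shifted Legendre polynomials on $[0,1]$. With $\bar m=\lceil(2\bar d+8)M\rceil$, set $\omega_m=\sum_{i\le\bar m}(2i+1)\mathcal L_{i,m}\mathcal L_i$. Recall that $|\mathcal L_i|\le1$ on $[0,1]$ and that $|\mathcal L_{i,m}|=\binom im\binom{i+m}m\le8^i$. Together with orthogonality, this gives
$$\int_0^1\omega_m(\zeta)\zeta^l\,d\zeta=\mathbf 1_{\{l=m\}}\quad(0\le l,m\le\bar m),\qquad\|\omega_m\|_\infty\le e^{CM}. \tag{4.2}$$

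**Algorithm 1 (One episode of multiscale probing).**

1. Draw $\mathbf m$ uniformly from $\mathcal I$ and, independently, $\zeta$ uniformly from $[0,1]$.
2. For each type $\lambda=(i,j,\ell)$, create $m_\lambda$ independent *probes*. A probe $e$ of this type assigns an independent uniform action $y_{e,I}$ to each level-$j$ cell $I$ in block $i$.
3. Choose the action at each step $k$ with fresh randomness, as follows. If the current block has probes, then with probability $\zeta$ pick one of them uniformly and play its action for the cell containing $k$. In all other cases play a new uniform action.
4. Record the return $R$ and the states $X_{t_k}$.

After the episode, any policy $\mu$ can be given the weight
$$w_\mu=|\mathcal I|\ \frac{\prod_i|\mathbf m|_i^{|\mathbf m|_i}}{\mathbf m!}\ \omega_{|\mathbf m|}(\zeta)\prod_e\chi_e,\qquad\chi_e=\sum_I\psi_{I,\ell}(y_{e,I}). \tag{4.3}$$
The sum runs over the cells of probe $e$, the index $\ell$ is its action scale, and $0^0=1$.

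### 4.2 Analysis of the Weights

Write $\mathbb E_{\rm exp}$ for expectation over one episode of Algorithm 1.

**Theorem 4.1.** *For every $\delta>0$ there is $\varepsilon_1=\varepsilon_1(d,s,\alpha,K,\delta)>0$ such that, for all $\varepsilon\le\varepsilon_1$, all $h$, and all models and policies satisfying Assumptions 1 and 2,*
$$\big|\mathbb E_{\rm exp}[w_\mu R]-J_h(\mu)\big|\le\varepsilon^{1-\delta},\qquad\mathbb E_{\rm exp}[w_\mu^2]\le\varepsilon^{2-p-\delta}.$$
*If $h\ge1/M$, the same holds with $p_0$ in place of $p$.*

Thus $w_\mu$ serves as an approximate importance weight for a deterministic policy, with a variance bound that does not depend on the number of steps.

## 5 Proofs of Main Results

### 5.1 Proof of Theorem 4.1

The first lemma collects the properties of the kernels. Write $[f]_\ell=2^{s\ell}\|f\|_*+2^{-\ell d/2}\|f\|_{L^2(\mathcal A)}$.

**Lemma 5.1.** *For $\ell\ge0$ and $u\in\mathcal A$, the function $G_\ell(u,\cdot)$ has integral one, is bounded by $C2^{\ell d}$, and is supported in a subcube of $\mathcal A$ of side $2^{-\ell}$ containing $u$. Moreover,*
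$$[\Delta_\ell(u,\cdot)]_\ell\le C,\qquad[\Delta_\ell(u,\cdot)-\Delta_\ell(u',\cdot)]_\ell\le C2^\ell|u-u'| .$$

Let $(\Omega,(\mathcal F_t),\mathbb P)$ carry the uncontrolled process $dX=b_0\,dt+\sigma\,dW$, and let $\mathbb E$ denote expectation under $\mathbb P$. Define
$$D_k(a)=\exp\Big(\int_{t_k}^{t_{k+1}}\theta(t,X_t,a)\cdot dW_t-\frac12\int_{t_k}^{t_{k+1}}|\theta(t,X_t,a)|^2dt\Big).$$
By Kolmogorov's criterion we may take $D_k$ continuous in $a$. For $\mathbf a=(a_k)$, put
$$D(\mathbf a)=\prod_kD_k(a_k),\qquad R(\mathbf a)=g(X_1)+\sum_kr_k(a_k),\qquad r_k(a)=\int_{t_k}^{t_{k+1}}r(t,X_t,a)\,dt.$$
By Girsanov's theorem, the path law under any adapted actions $\mathbf a$ is that of $X$ under $D(\mathbf a)\,\mathbb P$. For a sequence $\nu=(\nu_k)$ of complex measures, define pathwise
$$Q(\nu)=\int_{\mathcal A^H}R(\mathbf a)D(\mathbf a)\prod_k\nu_k(da_k).$$
This is a polynomial in $\nu$. The next lemma bounds it independently of $H$.

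**Lemma 5.2.** *For adapted actions and $\gamma\ge1$, we have $\mathbb E[D(\mathbf a)^\gamma]\le e^{\gamma^2K^2/2}$. Further, let each $\nu_k$ be either a deterministic complex measure or an $\mathcal F_{t_k}$-measurable random element of $L^1(\mathcal A;\mathbb C)$. If $\nu_k(\mathcal A)=1$ and $\|\nu_k\|_*\le B$ for all $k$, where $B\ge1$ is a constant, then*
$$\|Q(\nu)\|_{L^2(\mathbb P)}\le e^{CB^2}.$$

Let $\tilde u_k=u_I$, where $I$ is the level-$\bar j$ cell $\{k\}$. The sequence $\tilde u$ is adapted, and the last lemma shows that it rarely differs from $u$.

**Lemma 5.3.** *For small $\varepsilon$, we have $\mathbb P(\tilde u\ne u)\le\varepsilon^4$.*

*Proof of Theorem 4.1.* Fix $\delta\in(0,1/10)$ and put $q=p/2-1>0$. Constants may depend on $(d,s,\alpha,K,\delta)$, and $\varepsilon$ is small in terms of these parameters. For each fixed $C$ we have $e^{CM}=\varepsilon^{-o(1)}$. We write $\mathbb E_{\rm rand}$ for expectation over the learner's randomization with the path held fixed, and $\mathbb E_y$ for expectation over the probe values alone.

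**Step 1: size and variance of one piece.** Since $s\ge1$, we have $\rho_\lambda\le\min\{2^{-\ell},2^{-\alpha j/2}\}$. Hence, within any block,
$$\sum_{j,\ell}\rho_\lambda^\delta\le C,\qquad1+j\le C\rho_\lambda^{-\delta},\qquad2^{j+\ell d}\le\rho_\lambda^{-\bar d}. \tag{5.1}$$
Put $x=(\alpha j/2-\ell)_+$, so that $\rho_\lambda=2^{-s\ell-x}$. For a cell $I$ of level $j$, Lemma 5.1 and (4.1) give $[\psi_{I,\ell}]_\ell\le C(1+j)(\log L)2^{-x}$ on every path. In particular,
$$\|\psi_{I,\ell}\|_*\le C(\log L)\rho_\lambda^{1-\delta}. \tag{5.2}$$

Each $\psi_{I,\ell}$ has integral zero. For a probe $e$ of type $\lambda$, the variable $\chi_e$ is therefore a sum of at most $2^j$ independent centered terms, and
$$(\mathbb E_y\chi_e^2)^{1/2}\le C(1+j)(\log L)\,2^{(j+\ell d)/2-x}.$$
Since $j\le2(\ell+x)/\alpha$ and $q=\max\{1/\alpha-1,\ \bar d/(2s)\}$,
$$\frac{j+\ell d}2-x\le\frac{\ell\bar d}2+x\Big(\frac1\alpha-1\Big)\le q(s\ell+x). \tag{5.3}$$
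Any positive power of $M$ eventually exceeds $C\log L$. Using also $|\chi_e|\le C2^{j+\ell d}$ and (5.1), we obtain
$$\mathbb E_y\chi_e=0,\qquad(\mathbb E_y\chi_e^2)^{1/2}\le\beta_\lambda^{-q-\delta},\qquad|\chi_e|\le\beta_\lambda^{-\bar d}. \tag{5.4}$$
If $h\ge1/M$, then $\bar j=0$ and so $j=x=0$. The left side of (5.3) is then $\ell d/2$, and we may take $q=d/(2s)=p_0/2-1$ throughout.

**Step 2: counting.** By (5.1), for small $\varepsilon$ we have $\beta_\lambda^\delta\le1/2$ and $\sum_\lambda\beta_\lambda^\delta\le C(M+1)M^{-\delta/4}\le M$. Thus
$$\sum_{\mathbf m}(\beta^{\mathbf m})^\delta=\prod_\lambda(1-\beta_\lambda^\delta)^{-1}\le e^{2M}.$$
It follows that
$$|\mathcal I|\le e^{2M}\varepsilon^{-\delta},\qquad\sum_{\mathbf m\notin\mathcal I}(\beta^{\mathbf m})^{1-2\delta}\le e^{2M}\varepsilon^{1-3\delta}. \tag{5.5}$$
Every $\mathbf m\in\mathcal I$ satisfies $\rho^{\mathbf m}\ge\varepsilon$ and $|\mathbf m|\le4L/\log M\le5M\le\bar m$. Apply the inequality $z^m/m!\le e^z$ with $z=|\mathbf m|_i\rho_\lambda^\delta$ and $m=m_\lambda$, and multiply over all types. By (5.1),
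$$\frac{\prod_i|\mathbf m|_i^{|\mathbf m|_i}}{\mathbf m!}\le(\rho^{\mathbf m})^{-\delta}e^{C|\mathbf m|}\le e^{CM}\varepsilon^{-\delta}. \tag{5.6}$$

**Step 3: expansion of the value.** For $\lambda=(i,j,\ell)$, define a sequence of measures $\psi_\lambda$ as follows. If $k$ lies in block $i$, its $k$-th entry is $\psi_{I,\ell}$, where $I$ is the level-$j$ cell containing $k$. All other entries are zero. The $k$-th entry is $\mathcal F_{t_k}$-measurable.

We also write $\mathsf U$ for the constant sequence of uniform laws. Let $Q_{\mathbf m}$ be the coefficient of $z^{\mathbf m}$ in
$$Q\Big(\mathsf U+\sum_{\lambda:\,\ell\le\ell_0}z_\lambda\psi_\lambda\Big).$$
It does not depend on $\ell_0$ once $\ell_0$ is large enough. On the torus $|z_\lambda|=\beta_\lambda^{-(1-2\delta)}$, each entry of the argument has mass one. By (5.1) and (5.2), its $\|\cdot\|_*$-norm is at most $1+CM^{1/4}\log L\le\sqrt M$. Lemma 5.2, Cauchy's formula and Minkowski's inequality give
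$$\|Q_{\mathbf m}\|_{L^2(\mathbb P)}\le e^{CM}(\beta^{\mathbf m})^{1-2\delta}. \tag{5.7}$$
In particular, $\sum_{\mathbf m}Q_{\mathbf m}$ converges absolutely in $L^2(\mathbb P)$.

At $z\equiv1$, the $k$-th entry of the argument telescopes in both $j$ and $\ell$ to $G_{\ell_0}(\tilde u_k,\cdot)$. These measures have mass one, bounded variation and supports shrinking to $\tilde u_k$. Since $R(\mathbf a)D(\mathbf a)$ is continuous in $\mathbf a$, letting $\ell_0\to\infty$ yields
$$\sum_{\mathbf m}Q_{\mathbf m}=R(\tilde u)D(\tilde u).$$
Now $J_h(\mu)=\mathbb E[R(u)D(u)]$ and $|R|\le2K$. By Lemmas 5.2 and 5.3 and the Cauchy–Schwarz inequality, replacing $u$ by $\tilde u$ changes this expectation by at most $C\varepsilon^2$. With (5.5) and (5.7), we conclude that
$$\Big|J_h(\mu)-\sum_{\mathbf m\in\mathcal I}\mathbb EQ_{\mathbf m}\Big|\le e^{CM}\varepsilon^{1-3\delta}. \tag{5.8}$$

**Step 4: second moment of the weight.** Given $\mathbf m$, the probes are independent. By (4.2) and (5.4)–(5.6), on every path,
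$$|w_\mu|\le e^{CM}\varepsilon^{-\bar d-2\delta}\le\varepsilon^{-\bar d-1},\qquad\mathbb E_{\rm rand}[w_\mu^2]\le e^{CM}\varepsilon^{-2q-6\delta}. \tag{5.9}$$
The actions of Algorithm 1 depend only on the learner's randomization, so $\mathbb E_{\rm exp}[w_\mu^2]=\mathbb E\,\mathbb E_{\rm rand}[w_\mu^2D(\mathbf a)]$. For $\gamma\ge1$ we have $D\le\varepsilon^{-\delta}+\varepsilon^{\delta(\gamma-1)}D^\gamma$. Choosing $\delta(\gamma-1)=2\bar d+2$ and using Lemma 5.2 gives
$$\mathbb E_{\rm exp}[w_\mu^2]\le e^{CM}\varepsilon^{-2q-7\delta}+C\le\varepsilon^{-2q-8\delta}. \tag{5.10}$$

**Step 5: mean of the weighted return.** Fix $\mathbf m\in\mathcal I$ and number its probes $e=1,\dots,m$, where $m=|\mathbf m|$. Let $\lambda(e)$ and $i(e)$ be the type and the block of probe $e$. Define $v^e_k=\delta_{y_{e,I}}-\mathsf U$ if $k$ lies in a cell $I$ of that probe, and $v_k^e=0$ otherwise. Here $\delta_y$ is the Dirac mass at $y$. Put
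$$v=\sum_ev^e/|\mathbf m|_{i(e)}.$$
Given $\zeta$ and the probe values, the actions are independent with laws $\mathsf U+\zeta v_k$. Consequently
$$\mathbb E_{\rm exp}[w_\mu R]=\mathbb E\,\mathbb E_{\rm rand}\big[w_\mu\,Q(\mathsf U+\zeta v)\big].$$

Write $Q(\mathsf U+\zeta v)=\sum_lc_l\zeta^l$, where $c_l=Q^{(l)}[v,\dots,v]/l!$ and $Q^{(l)}$ is the symmetric $l$-linear derivative of $Q$ at $\mathsf U$. For fixed probe values, $v$ is deterministic and $\|v_k\|_*\le2$. Lemma 5.2 on the circle $|\zeta|=\sqrt M$ gives $\|c_l\|_{L^2(\mathbb P)}\le e^{CM}M^{-l/2}$. Since $M\log M=(1-o(1))L$, the bound (5.9) shows that the terms with $l>\bar m$ contribute at most
$$\varepsilon^{-\bar d-1}e^{CM}M^{-\bar m/2}\le\varepsilon.$$
By (4.2), integration over $\zeta$ removes every remaining term except $c_m$.

Now hold the path fixed. Independence across cells and $\int\psi_{I,\ell}=0$ give
$$\mathbb E_y[\chi_ev^e]=\psi_{\lambda(e)}.$$
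Expand $c_m$ multilinearly in $v^1,\dots,v^m$ and multiply by $\prod_e\chi_e$. A term that omits some $v^e$ has mean zero, because $\chi_e$ is centered and independent of the other factors. The remaining $m!$ terms contain each $v^e$ exactly once. Therefore
$$\mathbb E_y\Big[c_m\prod_e\chi_e\Big]=\frac{Q^{(m)}[\psi_{\lambda(1)},\dots,\psi_{\lambda(m)}]}{\prod_i|\mathbf m|_i^{|\mathbf m|_i}}=\frac{\mathbf m!\,Q_{\mathbf m}}{\prod_i|\mathbf m|_i^{|\mathbf m|_i}}.$$
The normalization in (4.3) cancels these factors and the probability $1/|\mathcal I|$ of drawing $\mathbf m$. Thus $\mathbb E_{\rm exp}[w_\mu R]$ is within $\varepsilon$ of $\sum_{\mathbf m\in\mathcal I}\mathbb EQ_{\mathbf m}$. By (5.8), the bias is at most $\varepsilon^{1-4\delta}$. As $\delta$ is arbitrary, this and (5.10) prove the theorem. ∎

### 5.2 Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Fix a small $\delta'>0$. Run Algorithm 1 with accuracy parameter $\varepsilon'=\min\{\varepsilon_1,(\varepsilon/2)^{1/(1-\delta')}\}$, where $\varepsilon_1$ corresponds to $\delta'$ in Theorem 4.1. Form $\lceil8\log(|\Pi|/\eta)\rceil$ batches of $\lceil16K^2(\varepsilon')^{-p-\delta'}\rceil$ episodes each. Let $\hat J(\mu)$ be a median of the batch averages of $w_\mu R$.

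By Theorem 4.1 and Chebyshev's inequality, each batch average is within $\varepsilon'$ of its mean with probability at least $3/4$. By Hoeffding's inequality and a union bound, all $|\Pi|$ medians are within $\varepsilon'$ of these means with probability at least $1-\eta$. The total error is then at most $2(\varepsilon')^{1-\delta'}\le\varepsilon$. It remains to choose $\delta'$ with $(p+\delta')/(1-\delta')\le p+\delta$. ∎

*Proof of Corollary 3.3.* Let $a,a'$ be controls given by nonanticipative functions of the path. By Girsanov's theorem and Pinsker's inequality, their expected returns differ by at most $C\big(\mathbb E^a\int_0^1|a_t-a'_t|^2dt\big)^{1/2}$, where $\mathbb E^a$ is expectation under $a$. Since $\mathbb E^a|X_t-X_{t_k}|^2\le Ch$ for $t\in[t_k,t_{k+1}]$, we obtain
$$|J(\mu)-J(\mu')|\le C\|\mu-\mu'\|_\infty,\qquad|J(\mu)-J_h(\mu)|\le Ch^{\alpha/2}.$$
Take a $(c\varepsilon/\Lambda)$-net of the unit ball with at most $(C\Lambda/\varepsilon)^k$ points. Apply Theorem 3.2 to it with accuracy $\varepsilon/4$, and maximize $\hat J$ over the net. ∎

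### 5.3 Proof of Theorem 3.1

For part 1, apply Theorem 3.2 with accuracy $\varepsilon/2$ and $\eta=1/3$, and output a maximizer of $\hat J$. The upper bound in part 3 follows in the same way from the last sentence of Theorem 4.1, because $M$ increases as the accuracy parameter decreases. We turn to the lower bounds.

**Step 1: a family of hidden patterns.** Fix an integer $m\ge1$ and a small constant $c_0=c_0(m,d,s)\le1/4$. Let $\rho\in(0,c_0]$, and let $F\ge1$ be an integer such that
$$H':=\lfloor H/(2m-1)\rfloor\ge2F-1. \tag{5.11}$$
For $1\le l\le m$, *window* $l$ consists of the steps $2(l-1)H'+k$ with $0\le k<H'$. Each window, and each gap between windows, has duration $H'h\ge1/(4m)$.

Pack $\lfloor c_0/\rho\rfloor^d$ disjoint open cubes of side $\rho$ into $[0,c_0]^d$. A *pattern* $v=(o_l,f_l)_{l\le m}$ chooses a cube center $o_l$ and a frequency $f_l\in\{0,\dots,F-1\}$ for each window. The number of patterns is
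$$V=\big(F\lfloor c_0/\rho\rfloor^d\big)^m.$$
Fix a smooth function $\varphi$ supported in $(-1/2,1/2)^d$, with $|\varphi|\le1$ and $\varphi(y)=y_1$ for $|y|\le1/4$. Put $\tau=\min\{\rho/4,\ c_0F^{-\alpha/2}\}$. On step $k$ of window $l$, define
$$\theta_v(t,a)=c_0\rho^s\cos\Big(\frac{2\pi f_lk}{H'}\Big)\varphi\Big(\frac{a-o_l}\rho\Big)e_l\in\mathbb R^m,$$
and set $\theta_v=0$ outside the windows. At the start of the same step, let
$$\mu_v=o_l+\tau\cos\Big(\frac{2\pi f_lk}{H'}\Big)e_1\in\mathcal A.$$
Extend $\mu_v$ by linear interpolation in time, keeping it constant after the last such point.

Within a window, $\mu_v$ has oscillation at most $2\tau$ and Lipschitz constant at most $8\pi mF\tau$. Across a gap, its Lipschitz constant is at most $4m\sqrt d\,c_0$. For small $c_0$ it follows that $|\mu_v(t)-\mu_v(t')|\le\frac12|t-t'|^{\alpha/2}$. We may also assume that $\|\theta_v(t,\cdot)\|_{C^s}\le1$.

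Define
$$I_v(\mathbf a)=\int_0^1\theta_v(t,a_t)\,dt,\qquad\Phi(y)=\frac12\prod_{l=1}^m\sin y_l,\qquad\Psi_v(\mathbf a)=e^{-m/2}\Phi(I_v(\mathbf a)).$$
By (5.11), the cosines are orthogonal on each window, with mean square at least $1/2$. Since the cubes are disjoint, there is $c_1>0$ such that
$$\Psi_v(\mu_{v'})=0\ \text{ for }v'\ne v,\qquad\Psi_v(\mu_v)\ge c_1(\rho^{s-1}\tau)^m. \tag{5.12}$$
For any action sequence, consider the square of the $l$-th coordinate of $I_v(\mathbf a)$. By Bessel's inequality and disjointness, its sum over $(o_l,f_l)$ is at most $\rho^{2s}$. Hence
$$\sum_v\Psi_v(\mathbf a)^2\le\rho^{2sm}. \tag{5.13}$$

**Step 2: the models.** Let $P,Z,n'$ be positive integers. The state has three parts:

- a group $j$, uniform on $\{1,\dots,P\}$ and constant during the episode;
- an independent label $z$, uniform on $[0,Z)$ and also constant;
- processes $Y^1,\dots,Y^{n'}$ in $\mathbb R^m$, started at zero and driven by independent standard Brownian motions.

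A model is specified by patterns $\mathbf v=(v_1,\dots,v_P)$ and a table $(\iota_k,U_k)_{0\le k<Z}$ with entries in $\{1,\dots,n'\}\times[0,1)$. Given the label, put $\iota=\iota_{\lfloor z\rfloor}$ and $U=z+U_{\lfloor z\rfloor}\bmod1$. The process $Y^\iota$ has drift $\theta_{v_j}(t,a_t)$, and the others have none. There is no running reward. The terminal reward is $1$ if $2U<1+\Phi(Y_1^\iota)$, and $-1$ otherwise. Recording $Y/\sqrt{mn'}$ as the state gives a model satisfying Assumption 1 with $K=1$.

Let $\Pi$ consist of the $V^P$ policies that play $\mu_{v'_j}(t)$ in group $j$. Place the groups far apart on their coordinate axis and interpolate the policies linearly between them. Then Assumption 2 holds with $K=1$. For every table, $U$ is uniform given $\lfloor z\rfloor$. The value of the policy indexed by $\mathbf v'$ is therefore
$$\frac1P\sum_j\Psi_{v_j}(\mu_{v'_j}).$$
Suppose that
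$$c_1(\rho^{s-1}\tau)^m\ge2\varepsilon. \tag{5.14}$$
By (5.12), an $\varepsilon$-optimal output must then identify $v_j$ in at least half of the groups.

**Step 3: the state path reveals almost nothing.** Fix a learner with $N$ episodes. Draw $\mathbf v$ and all table entries independently and uniformly. If $Z\ge100N^2$, then no value of $\lfloor z\rfloor$ repeats, except with probability $0.01$. At this cost in total variation, we may assume that the hidden pair $(\iota,U)$ is drawn afresh in each episode.

Condition on the earlier episodes, the group, the label and the learner's randomness, and write $v=v_j$. The actions are then nonanticipative functions of $Y$. For $\xi\in\{0\}\cup\{\pm1\}^m$, let $\mathcal E^\iota_\xi$ be the terminal value of the stochastic exponential of $\int(\theta_v+\mathrm i\xi)\cdot dY^\iota$. With respect to Wiener measure and an independent fair sign, the pair $(Y,R)$ has density
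$$\frac1{n'}\sum_\iota\mathcal E_0^\iota\big(1+R\,\Phi(Y_1^\iota)\big). \tag{5.15}$$
Under Wiener measure, the variables $\mathcal E^\iota_\xi-1$ for different $\iota$ are stochastic integrals against independent Brownian motions. They are thus orthogonal, and their second moments are bounded. Their average has $L^2$-norm at most $C/\sqrt{n'}$. Moreover,
$$\mathcal E_0^\iota\,e^{\mathrm i\xi\cdot Y_1^\iota}=\mathcal E_\xi^\iota\,e^{\mathrm i\xi\cdot I_v(\mathbf a)-|\xi|^2/2},$$
and $\Phi(y)$ is a linear combination of the functions $e^{\mathrm i\xi\cdot y}$ with $\xi\in\{\pm1\}^m$. So (5.15) is within $C/\sqrt{n'}$ of the density $1+R\,\Psi_v(\mathbf a)$ in $L^1$.

Sum these errors over the episodes and take $n'\ge CN^2$. At a further cost of $0.01$, we may assume that $Y$ is pure noise and that $R$ is a sign with conditional mean $\Psi_{v_j}(\mathbf a)$.

**Step 4: information in the rewards.** Let $\mathbb Q_{\mathbf v}$ be the law of this simplified experiment. Let $\mathbb Q^j_{\mathbf v}$ be its law when the rewards in group $j$ are fair signs. The latter does not depend on $v_j$.

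The relative entropy of a fair sign with respect to a sign of mean $\Psi\in[-1/2,1/2]$ is at most $\Psi^2$. Group $j$ occurs $N/P$ times on average. By the chain rule and (5.13),
$$\frac1V\sum_{v_j}\mathrm{KL}(\mathbb Q^j_{\mathbf v}\,\|\,\mathbb Q_{\mathbf v})\le\frac{N\rho^{2sm}}{PV}.$$
Suppose that $V\ge16$ and $N\le PV\rho^{-2sm}/128$. By the inequalities of Pinsker and Jensen, the learner identifies $v_j$ with probability at most $1/V+1/16\le1/8$. By Markov's inequality, it identifies at least half of the patterns with probability at most $1/4$. Its success probability in some original model is therefore at most $0.27$. Whenever $P\log V\le S$, we obtain
$$N^*(\varepsilon,S,h)\ge cP\,(F\rho^{-d-2s})^m. \tag{5.16}$$

**Step 5: choice of parameters.** Put $x=C_1\varepsilon^{1/m}$ with a large constant $C_1$. For small $\varepsilon$, each row below satisfies (5.14) and $\log16\le\log V\le CL$.

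| $\rho$ | $F$ | lower bound on $(F\rho^{-d-2s})^m$ |
|---|---|---|
| $x^{1/s}$ | $\lceil\rho^{-2/\alpha}\rceil$ | $c\,\varepsilon^{-2-\bar d/s}$ |
| $c_0$ | $\lceil x^{-2/\alpha}\rceil$ | $c\,\varepsilon^{-2/\alpha}$ |
| $x^{1/s}$ | $1$ | $c\,\varepsilon^{-2-d/s}$ |

Take $P=\lfloor S/\log V\rfloor\ge cS/L$. In the first two rows, $F\le2\varepsilon^{-2/(\alpha m)}$. If $m>2/(\alpha\kappa)$ and $h\le\varepsilon^\kappa$, then (5.11) holds for small $\varepsilon$, and (5.16) proves part 2. In the third row take $m=1$, so that (5.11) holds for every $h$. This proves the lower bound in part 3. ∎

### 5.4 Proof of Theorem 3.4

Let $I_i=[(i-1)/B,i/B)$ for $1\le i\le B$. Put $\gamma=1/(4B^2)$ and $n'=400B/\gamma^2=6400B^5$. The state consists of $X^1,\dots,X^B\in\mathbb R^{n'}$, with
$$dX_t^i=\sqrt{1+a_t\mathbf 1_{I_i}(t)}\ dW_t^i,\qquad X_0^i=0.$$
For $v\in\{0,1\}^B$, let $\mu_v(t)=v_i\operatorname{dist}(t,\partial I_i)$ on $I_i$. Since $2B$ divides $H$, the held actions integrate to $v_i\gamma$ over $I_i$. Take $r=0$, and define
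$$S_i(x)=\frac{|x^i|^2}{n'}-1,\qquad g_v(x)=\Big(1-\frac2\gamma\max_i|S_i(x)-v_i\gamma|\Big)_+.$$
The sets $\{g_v>0\}$ are disjoint. On them $|\nabla S_i|\le2\sqrt{2/n'}$, so each $g_v$ is $1$-Lipschitz.

Under $\mu_v$, the variable $S_i(X_1)$ has mean $v_i\gamma$ and variance at most $4/n'$. The expectation of $\max_i|S_i(X_1)-v_i\gamma|$ is thus at most $\sqrt{4B/n'}=\gamma/10$. So $\mu_v$ earns at least $0.8$ under the reward $g_v$. Any other policy $\mu_{v'}$ earns at most $0.2$, because $g_v\le1-g_{v'}$. A successful learner must therefore output $\mu_v$.

Run the learner with the zero reward. Its $N$ terminal states meet at most $N$ of the sets $\{g_v>0\}$. For every other $v$, the run with reward $g_v$ and the same randomness is identical, and so has the same output. Hence the learner succeeds for at most $N+1$ values of $v$. Averaging over $v$ gives $(N+1)2^{-B}\ge2/3$. ∎

## 6 Proofs of Technical Lemmas

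### 6.1 Proof of Lemma 5.1

The support of $G_\ell(u,\cdot)$ lies in $u+2^{-\ell}(\mathcal A-u)$, which is a subcube of $\mathcal A$ containing $u$. The same holds for $\nabla_uG_\ell(u,\cdot)$. The definition gives $|G_\ell|+2^{-\ell}|\nabla_uG_\ell|\le C2^{\ell d}$. For a polynomial $f$ of degree less than $s$, a change of variables and orthonormality give
$$\int G_\ell(u,a)f(a)\,da=\sum_i\pi_i(u)\int\varphi_0(y)\pi_i(y)f\big(u+2^{-\ell}(y-u)\big)\,dy=f(u).$$
In particular, the integral of $G_\ell(u,\cdot)$ is one.

Let $\ell\ge1$, and let $\psi$ be either $\Delta_\ell(u,\cdot)$ or a component of $2^{-\ell}\nabla_u\Delta_\ell(u,\cdot)$. Then $\psi$ annihilates all such polynomials, is bounded by $C2^{\ell d}$, and is supported within distance $C2^{-\ell}$ of $u$. Thus $\|\psi\|_{L^2}\le C2^{\ell d/2}$. Subtracting from a test function its Taylor polynomial of degree $s-1$ at $u$ gives $\|\psi\|_*\le C2^{-s\ell}$.

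Hence $[\psi]_\ell\le C$, a bound that is immediate for $\ell=0$. Integrating the gradient along the segment from $u$ to $u'$ proves the last claim. ∎

### 6.2 Proof of Lemma 5.2

The variable $D(\mathbf a)^\gamma$ is a stochastic exponential of mean one, multiplied by $\exp\big(\frac{\gamma^2-\gamma}2\int_0^1|\theta|^2dt\big)$. This proves the first claim.

Write $\mathbb E_k$ for conditional expectation given $\mathcal F_{t_k}$. Let $\partial$ denote any derivative in $a$ of order between $0$ and $s$. By the Burkholder–Davis–Gundy inequality and dominated convergence, $a\mapsto\log D_k(a)$ is $C^s$ with values in every $L^\gamma(\mathbb P)$, $2\le\gamma<\infty$, and
$$\mathbb E_k|\partial\log D_k(a)|^\gamma\le C_\gamma h^{\gamma/2}.$$
All conditional moments of $D_k(a)$ are bounded, and $\mathbb E_k(D_k(a)-1)^2\le e^{K^2h}-1$. A derivative of $D_k$ of positive order equals $D_k$ times a polynomial, without constant term, in the derivatives of $\log D_k$. Also $|\partial r_k|\le Kh$. Hölder's inequality now gives
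$$\mathbb E_k|\partial(D_k-1)(a)|^2\le Ch,\qquad\mathbb E_k|\partial(r_kD_k)(a)|^2\le Ch^2. \tag{6.1}$$

If $f$ is a $C^s$ function with values in a Hilbert space, testing against unit vectors shows that $\|\int f\,d\nu\|\le\|\nu\|_*\|f\|_{C^s}$. Put $Z_k=\int D_k\,d\nu_k$ and $Z_k'=\int r_kD_k\,d\nu_k$.

First let $\nu_k$ be deterministic. Apply the preceding inequality in $L^2(\mathbb P)$ to $\mathbf 1_E(D_k-1)$ and $\mathbf 1_Er_kD_k$, for arbitrary $E\in\mathcal F_{t_k}$. Since $\nu_k$ has mass one, $Z_k-1=\int(D_k-1)\,d\nu_k$ is conditionally centered. By (6.1),
$$\mathbb E_k|Z_k|^2\le1+CB^2h,\qquad\mathbb E_k|Z'_k|^2\le CB^2h^2. \tag{6.2}$$
These bounds extend at once to $\mathcal F_{t_k}$-measurable $\nu_k$ taking finitely many values. A general $L^1$-valued $\nu_k$ is a pointwise limit of such variables satisfying the same constraints. Since $D_k$ and $r_k$ are bounded in $a$ on each path, Fatou's lemma gives (6.2) in this case too.

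Finally,
$$Q(\nu)=g(X_1)\prod_kZ_k+\sum_kZ'_k\prod_{l\ne k}Z_l.$$
Condition backward in time in each product and use $Hh=1$. This yields $\|Q(\nu)\|_{L^2}\le(K+CB)e^{CB^2}$, which proves the claim after enlarging $C$. ∎

### 6.3 Proof of Lemma 5.3

There is nothing to prove if $\bar j=0$. Otherwise $2^{\bar j}h<2/M$.

Let $Y_t=\int_{t'}^t\sigma\,dW$ and $\gamma\ge2$. Itô's formula and Jensen's inequality give
$$\frac d{dt}\mathbb E|Y_t|^\gamma\le\frac{\gamma(\gamma-1)}2K^2\big(\mathbb E|Y_t|^\gamma\big)^{1-2/\gamma}.$$
Hence $\|X_t-X_{t'}\|_{L^\gamma}\le2K\sqrt{\gamma|t-t'|}$ in every dimension. By Markov's inequality, the increment exceeds $2eK\sqrt{\gamma|t-t'|}$ with probability at most $e^{-\gamma}$.

The starting times of a level-$j$ cell and its parent differ by at most $2^{1-j}/M$. There are at most $(M+1)2^j$ such cells. Take $\gamma=5L+2j$ at level $j$. Outside an event of probability at most $(M+1)\varepsilon^5\sum_{j\ge1}(2/e^2)^j\le\varepsilon^4$, Assumption 2 gives
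$$|u_{\min I}-u_{\min I'}|\le C\Big(\frac{(L+j)2^{-j}}M\Big)^{\alpha/2}\le C(j\log L)^{\alpha/2}2^{-\alpha j/2}$$
for every cell $I$ of every level $j\ge1$. For small $\varepsilon$, this is below the radius (4.1). Induction on $j$ shows that $u_I=u_{\min I}$ for all cells, and so $\tilde u=u$. ∎

## 7 Conclusion

For diffusions with controlled drift, deterministic policies can be learned from the policy class alone, with a number of episodes that stays bounded as the time step vanishes. The limit has a definite price: for Lipschitz policies, the minimax exponent rises from $2+d/s$ to $2+(d+2)/s$. Under controlled volatility, no bound polynomial in the dimension and in $\log|\Pi|$ is possible without further structure.

These results are statistical. Maximizing $\hat J$ over $\Pi$ may be computationally hard, and our constants grow very quickly with $K$, hence with the physical horizon, and with $1/\delta$. The lower bounds concern learners that output a member of $\Pi$, and they let the state dimension grow. The optimal rates in a fixed dimension, and the transition between $h\approx1/\log(1/\varepsilon)$ and polynomially small $h$, remain open.
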